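\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large\bf Ising Models with Dense Covariate Effects:\\ A Nearly Linear Lower Bound for Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng, Levina, Wang and Zhu introduced an Ising model on $q$ nodes whose parameters are affine functions of $p$ covariates. Their consistency theorem requires a sample size cubic in the number of coefficients per node, which is of order $p$ when the covariate effects are dense. We ask how far this exponent can be lowered if only the graph is to be recovered. We assume standard Gaussian covariates, bounded degrees, coefficient vectors of bounded norm, and edges of strength at least a fixed $a>0$. For a network of fixed size, $O(\sqrt p)$ observations suffice. Our main result is that this rate fails for large networks. If $a$ is small, the norm bound exceeds an absolute constant, and $q$ is a sufficiently high power of $p$, then every method needs $p^{1-O(\log\log(1/a)/\log(1/a))}$ observations. This holds for graphs of degree three, even when all edge weights but one are known. An upper bound of order $p^{1-c/\log(1/a)}\log q$ shows that the distance of the exponent from one is correct up to a factor of order $\log\log(1/a)$. The proof shows that a large network with affine fields can exert an arbitrary polynomial field on one of its parts without revealing that it does so.
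\end{abstract}

\section{Introduction}

The Ising model is a standard description of conditional dependence among binary variables, and its graph is usually the object of scientific interest. The size of the network has little effect on the amount of data needed. If the degrees are bounded and the edge weights are bounded above and below, a graph on $q$ nodes can be recovered from $O(\log q)$ observations (Santhanam and Wainwright, 2012; Bresler, 2015; Vuffray et al., 2016).

Cheng et al.\ (2012) allowed each node and edge parameter to be an affine function of $p$ covariates. Extending the analysis of Ravikumar et al.\ (2010), they proved that separate $\ell_1$-penalized logistic regressions are consistent under incoherence, eigenvalue and tail conditions. Their sample size requirement is $n\ge CM_n^2d^3(\log p+\log q)$, where $M_n$ is a truncation level for the covariates and $d$ is the largest number of non-zero coefficients in one regression. The number $d$ counts covariate effects as well as neighbors. When a fixed proportion of the covariates is active, as in their simulations, $d$ is of order $p$ however sparse the graph is. Here we ask how small a power of $d$ is possible, for any method, when the covariate effects are a nuisance and the target is the graph.

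Work on regression suggests an answer. A dense coefficient vector cannot be estimated from $o(p)$ observations, but for Gaussian covariates with known covariance its length can be estimated from $O(\sqrt p)$ of them. This was shown by Dicker (2014) for linear models, and Kong and Valiant (2018) gave an analogue for logistic models. Chen et al.\ (2024) develop related moment methods for generalized linear models. The nearly linear lower bounds in this literature (Verzelen and Gassiat, 2018; Kong and Valiant, 2018) rely on an unknown covariance matrix. For an Ising model with standard Gaussian covariates one would therefore expect $\sqrt p\,\log q$ observations to be enough.

We show that they are not. For every $\gamma<1$ there is a class of networks of degree three, with bounded coefficients, edge weights bounded away from zero and $q$ polynomial in $p$, whose graph cannot be recovered from $p^{\gamma}$ observations. In the same class, $p^{1/2+o(1)}$ observations suffice when $q=p^{o(1)}$. Thus a polynomial increase in the number of nodes can raise the sample size by a polynomial factor, which does not happen without covariates. We know of no earlier lower bound for this model that exceeds the $\sqrt p$ rate by a power of $p$.

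The main new ingredient is a construction that hides a non-linear function of the covariates inside an affine network. Two leaves with weak opposite fields exert on their common neighbor a field proportional to the square of their own, and cannot be detected if they are placed in random order. A large ferromagnetic block adds up many such contributions and then behaves as a single spin. Alternating the two operations produces any polynomial. Several other ideas are borrowed. The phase of a block has been used as a spin in computational hardness proofs (Sly, 2010; Risteski and Vuong, 2026), and moments were matched along a hidden direction by Diakonikolas et al.\ (2017). Our two upper bounds, which serve to calibrate the lower bound, adapt the moment methods cited above. One of them also uses the loss of Vuffray et al.\ (2016) and the interpolation method of Barvinok (2016).

Section \ref{sec:model} defines the model and the parameter class. Section \ref{sec:asymp} states the results, Section \ref{sec:constr} describes the hard networks, and Section \ref{sec:discuss} discusses what remains open. Proofs are in the appendices.

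\section{Conditional Ising model with dense covariate effects}
\label{sec:model}

\subsection{Model set-up}

We code the responses as $\sigma=2y-1\in\{-1,1\}^q$, which changes neither the graph nor the affine form of the model. The data are $n$ independent copies $(x^i,\sigma^i)$ of $(x,\sigma)$, where $x\in\R^p$ and
\begin{equation}\label{model}
P_\theta(\sigma\mid x)\propto\exp\Big\{\sum_j\theta_{jj}(x)\sigma_j+\sum_{j<l}\theta_{jl}(x)\sigma_j\sigma_l\Big\}.
\end{equation}
Here $\theta_{jl}(x)=\ip{\theta_{jl}}{\tilde x}$, with $\tilde x=(1,x)$ and $\theta_{jl}=\theta_{lj}\in\R^{p+1}$. We call $\theta_{jj}(x)$ the field at $j$ and $\theta_{jl}(x)$ the coupling of $j$ and $l$. The graph $E(\theta)$ consists of the pairs $j\ne l$ with $\theta_{jl}\ne0$. Unless stated otherwise, $x\sim N_p(0,I_p)$.

\subsection{The parameter class}

For $q\ge 2$ and $0<a\le1$, let $\Theta(p,q;\Delta,B,a)$ be the set of $\theta$ such that $E(\theta)$ has maximum degree at most $\Delta$, $\|\theta_{jl}\|_2\le B$ for all $j,l$, and $\|\theta_{jl}\|_2\ge a$ on every edge. A nodewise regression then has $d\le(\Delta+1)(p+1)$ non-zero coefficients.

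These bounds take the place of assumptions A1 and A2 of Cheng et al.\ (2012), which we do not impose. Some change is necessary in order to treat large networks. Their A2 bounds the top eigenvalue of a matrix that has $\E(y_{\backslash j}y_{\backslash j}^T)$ as a principal submatrix. That eigenvalue is at least $\sum_{l\ne j}P(y_l=1)^2$, which is of order $q$ throughout our class.

\section{Asymptotics: sample size for graph recovery}
\label{sec:asymp}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $B_0$ and $C_0$ with the following property. For every integer $k\ge5$ and every $0<a\le k^{-C_0k}$ there is a constant $\kappa=\kappa(k,a)$ such that, if $q\ge p^\kappa$ and $n\le p^{1-4/k}$, then
\[
\liminf_{p\to\infty}\ \inf_{\hat E}\ \sup_{\theta\in\Theta(p,q;3,B_0,a)}P_\theta\big(\hat E\ne E(\theta)\big)\ge\frac12 .
\]
This remains true if all couplings other than $\theta_{12}(x)$ are known constants and $\theta_{12}(x)$ is known to be either $0$ or $a$. It also remains true if the second possibility is replaced by $a\ip ux$ for an unknown unit vector $u$.
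\end{theorem}

In particular, for any $\gamma<1$ there is an $a>0$ for which no condition of the form $n\ge Cd^{\gamma}(\log p+\log q)^{C}$ guarantees graph recovery. The next result shows that the network in Theorem \ref{thm:lower} has to be polynomially large once the exponent exceeds $1/2$.

\begin{theorem}\label{thm:small}
There is a constant $C=C(\Delta,B,a)$ such that, for $0<\eta<1$ and
\[
n\ge C(q^4\sqrt p+q^8)\log(q/\eta),
\]
some estimator recovers $E(\theta)$ with probability at least $1-\eta$ for all $\theta\in\Theta(p,q;\Delta,B,a)$.
\end{theorem}

Finally, the exponent can approach one only as $a\to0$. For this result the covariate distribution may be unknown, subject to the following assumption.
\begin{description}
\item[C] There are constants $R>0$ and $\delta>1$ such that every unit vector $v$ satisfies $\E\ip v{\tilde x}^2\ge1/R$ and $\E\exp(|\ip v{\tilde x}/R|^\delta)\le2$.
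\end{description}

\begin{theorem}\label{thm:upper}
Assume {\bf C}. There are constants $c=c(\Delta,B,R,\delta)>0$ and $C=C(\Delta,B,R,\delta,a)$ such that, for $0<\eta<1$ and
\[
n\ge Cp^{1-c/\log(2/a)}\log(q/\eta),
\]
some estimator recovers $E(\theta)$ with probability at least $1-\eta$ for all $\theta\in\Theta(p,q;\Delta,B,a)$.
\end{theorem}

To combine the theorems, fix $\Delta\ge3$, $B\ge B_0$ and a sufficiently small $a$. Let $n^*$ be the least sample size at which the minimax error probability, for standard Gaussian covariates, is at most $1/3$. If $q=p^{o(1)}$, then $n^*\le p^{1/2+o(1)}$. Now take the largest $k$ allowed in Theorem \ref{thm:lower}. If $p^\kappa\le q\le\exp(p^{o(1)})$, then for large $p$
\begin{equation}\label{summary}
1-C\,\frac{\log\log(1/a)}{\log(1/a)}\ \le\ \frac{\log n^*}{\log p}\ \le\ 1-\frac{c}{\log(1/a)},
\end{equation}
where $C$ is absolute and $c>0$ depends only on $\Delta$ and $B$.

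\section{Construction of the hard networks}
\label{sec:constr}

All our models depend on the covariates only through $z=\ip ux$, where $u$ is uniform on the unit sphere and is shared by the $n$ observations. We first build two indistinguishable models on four nodes, one of which has a field that is not affine. We then remove that field by enlarging the network.

\subsection{A core with one non-linear field}

Define $J_0$ by $\tanh J_0=1/4$, and let $b(z)$ be either $a$ or $az$. For a function $\psi$, put
\begin{multline}\label{core}
\pi_{b,\psi}(\sigma_1,\sigma_2,\sigma_3,\tau\mid z)\propto
\exp\Big\{\frac z2(\sigma_1+2\sigma_2+4\sigma_3)+J_0\sigma_3(\sigma_1+\sigma_2+\tau)\\
+b(z)\sigma_1\sigma_2+\psi(z)\tau\Big\}.
\end{multline}
A suitable field at the leaf $\tau$ imitates the edge $\{1,2\}$ in all moments of low order.

\begin{proposition}\label{prop:match}
There is an absolute constant $C_0\ge1$ such that, for $k\ge2$ and $0<a\le k^{-C_0k}$, some polynomial $\psi$ satisfies, for $z\sim N(0,1)$,
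\begin{equation}\label{match}
\E[z^m\pi_{0,\psi}(y\mid z)]=\E[z^m\pi_{b,0}(y\mid z)],\qquad 0\le m\le k,\quad y\in\{-1,1\}^4 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:hide}
Suppose \eqref{match} holds. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $n$ observations of covariates and spins under $\pi_{0,\psi}$ and $\pi_{b,0}$, averaged over $u$. Then $\TV(\mathbb P_0,\mathbb P_1)\le C_k\,n\,(n/p)^{(k+1)/4}$, where $C_k$ depends only on $k$.
\end{proposition}

\subsection{Hiding the non-linear field}

A \emph{pair of order $D$} consists, for each large $p$, of two Ising models on the same nodes with the following properties.
\begin{enumerate}
\item Model 1 contains the term $b(z)\sigma_1\sigma_2$, and model 0 has no edge $\{1,2\}$. All other edges are shared and have the same non-random constant couplings, lying in $[J_0,B_0]$. All degrees are at most three.
\item Some nodes other than 1 and 2 are \emph{marked}. Each marked node is a leaf joined to an unmarked node with coupling $J_0$.
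\item The fields are polynomials in $z$. They may differ between the models and may be random, independently of $u$ and the covariates. Marked nodes have fields of degree at most $D$. Unmarked nodes have affine fields whose coefficient vectors have norm at most 2.
\item The number of nodes and all coefficients are bounded by a fixed power of $p$.
\end{enumerate}
The \emph{distance} of a pair is the total variation distance between its two laws of $n$ observations, averaged over $u$ and the fields. The core, with $\tau$ marked, is a pair of order $\max(2,\deg\psi)$.

\begin{proposition}\label{prop:reduce}
Let $n\le p$, and let $B_0$ be a sufficiently large absolute constant. For every pair of order $D\ge2$ there is a pair of order $D-1$ whose distance is larger by at most $o(1)$ as $p\to\infty$. In the new pair, the coefficient vectors of the marked fields also have norm at most 2.
\end{proposition}

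After finitely many applications of Proposition \ref{prop:reduce}, all fields are affine and both models are of the form \eqref{model}.

\section{Summary and Discussion}
\label{sec:discuss}

For graph recovery with bounded degrees and coefficients, a sample size sublinear in the number of covariates is always enough when $\log q=p^{o(1)}$. However, no exponent below one works for all edge strengths. The obstruction comes from the network itself, since the covariate distribution is known and the model is correctly specified. Seen from a small group of nodes, the rest of a large network can act as an unknown non-linear function of the covariates, and observing those other nodes does not reveal the function.

Three questions remain open. The two sides of \eqref{summary} differ by a factor of order $\log\log(1/a)$ in their distance from one. Our exponent $\kappa$ is not explicit, and we do not know how $n^*$ behaves when $q$ is comparable to $p$. Finally, the blocks in our construction are in the low-temperature phase, so the lower bound says nothing about networks in which all couplings are weak.

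\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barvinok, A. (2016). \textit{Combinatorics and Complexity of Partition Functions}. Springer.
\item Bollob\'as, B. (1988). The isoperimetric number of random regular graphs. \textit{European J. Combin.} 9, 241--244.
\item Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \textit{STOC}. arXiv:1411.6156.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Cheng, J., Levina, E., Wang, P. and Zhu, J. (2012). Sparse Ising models with covariates. arXiv:1209.6342.
\item Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \textit{FOCS}.
\item Dicker, L. (2014). Variance estimation in high-dimensional linear models. \textit{Biometrika} 101, 269--284.
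\item Grimmett, G. (2006). \textit{The Random-Cluster Model}. Springer.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \textit{NeurIPS}. arXiv:1805.01626.
\item Powers, R. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \textit{Comm. Math. Phys.} 16, 1--33.
\item Ravikumar, P., Wainwright, M. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \textit{Ann. Statist.} 38, 1287--1319.
\item Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
\item Santhanam, N. and Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. \textit{IEEE Trans. Inform. Theory} 58, 4117--4134.
\item Sheffield, S. (2005). Random surfaces. \textit{Ast\'erisque} 304.
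\item Sly, A. (2010). Computational transition at the uniqueness threshold. \textit{FOCS}.
\item van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \textit{Comm. Math. Phys.} 152, 161--166.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \textit{Bernoulli} 24. arXiv:1602.08006.
\item Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \textit{NIPS}. arXiv:1605.07252.
\end{list}}

\section*{Appendix A: Proof of Theorem \ref{thm:lower}}

We prove the three propositions in turn and then combine them. In this appendix $C$ and $c$ denote positive absolute constants.

\pf{Proposition \ref{prop:match}}
We reduce \eqref{match} to an interpolation problem, solve it with a continuous $\psi$, and then pass to a polynomial.

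\emph{Step 1: reduction.} Index $(\sigma_1,\sigma_2,\sigma_3)$ by $r=(7+\sigma_1+2\sigma_2+4\sigma_3)/2\in\{0,\dots,7\}$. Let $P_b(r\mid z,\tau)$ be its conditional law in \eqref{core}, which does not involve $\psi$. With $\zeta=e^z$, the function $P_0(r\mid z,\tau)$ is a positive constant times $\zeta^r/Z_\tau(\zeta)$, where
\[
Z_\tau=e^{-J_0\tau}Q_-+e^{J_0\tau}\zeta^4Q_+,\qquad
Q_\pm=(e^{\mp J_0}+e^{\pm J_0}\zeta)(e^{\mp J_0}+e^{\pm J_0}\zeta^2).
\]
A common root of $Z_+$ and $Z_-$ would be a common root of $Q_-$ and $\zeta^4Q_+$. The roots of the former lie outside the unit circle and those of the latter inside. So $Z_+$ and $Z_-$ are coprime polynomials of degree 7.

Consequently the map $(F_+,F_-)\mapsto F_+Z_-+F_-Z_+$, on pairs of polynomials of degree at most 7, has a one-dimensional kernel. Its range is therefore all polynomials of degree at most 14. The sixteen functions $P_0(r\mid\cdot,\tau)$ thus span the space $\mathcal V$ with basis
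\[
\beta_l(z)=\frac{e^{lz}}{Z_+(e^z)Z_-(e^z)},\qquad l=0,\dots,14,
\]
and their only linear relation is $\sum_rP_0(r\mid z,1)=\sum_rP_0(r\mid z,-1)$. Each $\beta_l$ is bounded.

Let $w(\tau\mid z)$ be the marginal law of $\tau$ under $\pi_{b,0}$. It lies in $[3/8,5/8]$, because $\tau$ is a leaf with no field and $\tanh J_0=1/4$. We look for a $\psi$ such that the marginal law of $\tau$ under $\pi_{0,\psi}$ is $w(\tau\mid z)+\tau f(z)$. Then \eqref{match} becomes
\begin{equation}\label{system}
\E[z^mf(z)P_0(r\mid z,\tau)]=e_m(r,\tau):=\tau\,\E\big[z^mw(\tau\mid z)(P_b-P_0)(r\mid z,\tau)\big].
\end{equation}
Since $|P_b-P_0|\le2|b(z)|\le2a(1+|z|)$, we have $|e_m(r,\tau)|\le Ca\,m!$. Moreover $\sum_re_m(r,\tau)=0$ for each $\tau$. Hence $e_m$ respects the linear relation and defines a linear functional on $\mathcal V$. Call its value at $\beta_l$ by $d_{ml}$, so that $|d_{ml}|\le Ca\,m!$.

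Let $\phi$ be the standard normal density. Put $g(z)=f(z)\phi(z)/\{Z_+(e^z)Z_-(e^z)\}$ and $\hat g(t)=\int e^{tz}g(z)\,dz$. Then \eqref{system} is equivalent to
\begin{equation}\label{jets}
\hat g^{(m)}(l)=d_{ml},\qquad 0\le m\le k,\quad 0\le l\le14 .
\end{equation}

\emph{Step 2: a continuous solution.} Let $\nu=15(k+1)$, and let $\chi$ be the density of the average of $\nu+1$ independent uniform variables on $[-1,1]$. It is supported on $[-1,1]$ and has $\nu-1$ continuous derivatives. Differentiating $j$ of the convolution factors gives $\|\chi^{(j)}\|_\infty\le(\nu+1)^{j+1}$ for $j<\nu$. Its transform is $\hat\chi(t)=(\sinh s/s)^{\nu+1}$ with $s=t/(\nu+1)$. Since $|\sinh s/s-1|\le|s|^2/5$ for $|s|\le1$, we have $|\hat\chi(t)|\ge c$ for complex $|t|\le15$.

Let $\omega_l(t)=\prod_{l'\ne l}(t-l')$, the product being over $l'\in\{0,\dots,14\}$. Let $T_l$ be the Taylor polynomial of degree $k$ at $t=l$ of
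\[
\frac{\sum_{m\le k}d_{ml}(t-l)^m/m!}{\hat\chi(t)\,\omega_l(t)^{k+1}} .
\]
This function is holomorphic and bounded by $aC^k$ on $|t-l|\le1/2$. By Cauchy's estimates, the polynomial $T=\sum_l\omega_l^{k+1}T_l$, whose degree is less than $\nu$, has coefficients bounded by $aC^k$.

Take $g=T(-d/dz)\chi$. Then $\hat g=T\hat\chi$, which satisfies \eqref{jets}. The corresponding $f$ is continuous, is supported on $[-1,1]$, and satisfies $\|f\|_\infty\le aC^k(\nu+1)^{\nu+1}\le1/4$ when $C_0$ is large enough. Thus $w(1\mid z)+f(z)\in[1/8,7/8]$. The log-odds of $\tau=1$ under $\pi_{0,\psi}$ equal $2\psi(z)+\log\{Z_+(e^z)/Z_-(e^z)\}$, and the second term is bounded. Hence a bounded continuous function $\psi^*$ produces the required marginal and satisfies \eqref{match}.

\emph{Step 3: a polynomial solution.} Let $\beta(z)\in\R^\nu$ list the linearly independent functions $z^m\beta_l(z)$. Write $\varpi_\psi(z)=\pi_{0,\psi}(\tau=1\mid z)$. The left side of \eqref{match} depends on $\psi$ only through $\mathcal M(\psi)=\E[\varpi_\psi\beta]$, and $\mathcal M$ is Lipschitz on $L^2(\phi)$.

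The derivative of $\mathcal M$ at $\psi^*$ in a polynomial direction $h$ is $2\E[\varpi_{\psi^*}(1-\varpi_{\psi^*})h\beta]$. If a vector $v$ is orthogonal to all these derivatives, then $\ip v\beta=0$ because polynomials are dense in $L^2(\phi)$, and so $v=0$. We can therefore choose polynomials $h_1,\dots,h_\nu$ such that
\[
\mathcal M\Big(\psi^*+\sum_iv_ih_i\Big)-\mathcal M(\psi^*)=v+o(\|v\|).
\]
Fix $\epsilon>0$ so that the error term has norm at most $\epsilon/2$ on $\|v\|\le\epsilon$. Choose a polynomial $\tilde\psi$ so close to $\psi^*$ in $L^2(\phi)$ that substituting it in the first term changes that term by at most $\epsilon/2$. Then
\[
v\mapsto v-\mathcal M\Big(\tilde\psi+\sum_iv_ih_i\Big)+\mathcal M(\psi^*)
\]
maps the ball of radius $\epsilon$ continuously into itself. By Brouwer's theorem it has a fixed point $v$, and $\psi=\tilde\psi+\sum_iv_ih_i$ satisfies \eqref{match}. \done

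\pf{Proposition \ref{prop:hide}}
Pass from $\mathbb P_0$ to $\mathbb P_1$ by changing the model of one observation at a time. In two consecutive laws, $u$ and the other $n-1$ observations $(X,Y)$ have the same joint distribution. Let $\Pi(\cdot\mid X,Y)$ be the posterior of $u$ given these observations, and put $F_y=\pi_{b,0}(y\mid\cdot)-\pi_{0,\psi}(y\mid\cdot)$. The distance between the two laws is
\[
\frac12\sum_y\E\Big|\int F_y(\ip ux)\,\Pi(du\mid X,Y)\Big|
\le\frac12\sum_y\big\{\E\,F_y(\ip ux)F_y(\ip{u'}x)\big\}^{1/2},
\]
where $u,u'$ are conditionally independent posterior draws and $x$ is an independent standard Gaussian vector.

Let $\rho=\ip u{u'}$, and let $c_m$ be the coefficients of $F_y$ in the orthonormal Hermite basis. By \eqref{match}, $c_m=0$ for $m\le k$. Since $|F_y|\le1$, the expectation over $x$ equals $\sum_{m>k}c_m^2\rho^m\le|\rho|^{k+1}$. So $\TV(\mathbb P_0,\mathbb P_1)$ is at most the sum of $n$ terms of the form $8(\E|\rho|^{k+1})^{1/2}$.

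We may take $u$ to be the true direction, which is independent of $X$. Summing over the at most $16^n$ values of $Y$ and bounding the likelihood by one gives
\[
P(|\rho|>t)\le\sum_Y\E_X\int P_u(|\ip u{u'}|>t)\,\Pi(du'\mid X,Y)\le16^n\cdot2e^{-pt^2/2}.
\]
Here $P_u$ is the uniform law on the sphere, and the last step is the usual bound on a spherical cap. Integrating yields $\E|\rho|^{k+1}\le C_k(n/p)^{(k+1)/2}$, and the result follows. \done

For Proposition \ref{prop:reduce} we need a block whose average spin is, up to a very small error, two-valued. The proof uses the swapping of disagreement clusters between two independent copies (van den Berg, 1993; Sheffield, 2005).

\begin{lemma}\label{lem:block}
\emph{(A block with two phases).} There is an absolute constant $J\ge J_0$ such that the following holds for every large multiple $N$ of 3. There is a graph of maximum degree three on $5N/3$ nodes, whose nodes of degree two form a set $I$ of size $N$. Let $\mu$ be the Ising measure on it with all couplings $J$ and no fields, and let $\bar\sigma=N^{-1}\sum_{v\in I}\sigma_v$. There are an odd function $M(\sigma)\in\{-1,1\}$, a number $m^*\in[1/2,1]$ and a node $o\in I$ such that
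\[
\E_\mu[\sigma_oM]\ge1/2,\qquad
\mu\big(|\bar\sigma-m^*M|>N^{-1/6}\big)\le Ce^{-cN^{1/3}} .
\]
\end{lemma}

\pf{Lemma \ref{lem:block}}
Write $\partial S$ for the set of edges leaving $S$. There is an $\iota_0>0$ such that cubic graphs with $|\partial S|\ge\iota_0\min(|S|,|S^c|)$ for all $S$ exist on every large even number of nodes (Bollob\'as, 1988). Take one on $2N/3$ nodes and subdivide each edge once.

The new graph satisfies the same inequality with an absolute constant $\iota>0$. Indeed, after taking complements we may assume that the set $S_0$ of original nodes in $S$ contains at most half of them. Then $|\partial S|\ge\iota_0|S_0|$ and $|S|\le4|S_0|+|\partial S|$.

Let $\gamma=1-\tanh J$. In the random-cluster representation of $\mu$, spins agree across open edges, and each edge is open with conditional probability at least $\tanh J$ given the other edges (Grimmett, 2006, Chapters 1 and 3). Hence the spins disagree across all edges of a given set $F$ with probability at most $\gamma^{|F|}$. Fix $J\ge J_0$ so large that $4\gamma/\iota\le1/8$ and $3e(2\gamma)^\iota\le1/e$.

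The graph has $2N$ edges, and the number of nodes carrying the minority spin is at most $1/\iota$ times the number of disagreeing edges. Therefore $\E(1-|\bar\sigma|)\le4\gamma/\iota\le1/8$. Let $m^*$ be a median of $|\bar\sigma|$; then $m^*\ge1/2$ by Markov's inequality. Let $M$ be the sign of $\bar\sigma$, with ties decided by the spin at a fixed node. The average of $\E[\sigma_vM]$ over $v\in I$ is $\E|\bar\sigma|\ge7/8$, so a suitable $o$ exists.

Now take independent $\sigma,\sigma'\sim\mu$, and put $U=\{v:\sigma_v\ne\sigma_v'\}$ and $L=N^{1/3}$. If $S$ is a connected component of $U$ or of $U^c$, then every edge of $\partial S$ disagrees in one of the two copies. This has probability at most $(2\gamma)^{|\partial S|}$. There are at most $2N(3e)^s$ connected sets of size $s$. So, outside an event of probability at most $4Ne^{-L}$, every component containing at most half of the nodes has size at most $L$. In that case all components of the smaller of $U$ and $U^c$ have size at most $L$.

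Exchanging $\sigma$ and $\sigma'$ on a component of $U$ preserves both $U$ and $\mu\otimes\mu$. Condition on the pair up to such exchanges. Then $\bar\sigma-\bar\sigma'$ is a sum of terms with independent uniform signs, one for each component $S$, of size at most $2|S\cap I|/N$. If all components have size at most $L$, Hoeffding's inequality bounds the probability of $|\bar\sigma-\bar\sigma'|>t$ by $2e^{-Nt^2/(8L)}$. Replacing $\sigma'$ by $-\sigma'$ gives the same bound for $\bar\sigma+\bar\sigma'$ when the components of $U^c$ are small. Hence
\[
P\big(\big||\bar\sigma|-|\bar\sigma'|\big|>t\big)\le4Ne^{-L}+4e^{-Nt^2/(8L)} .
\]
Since $m^*$ is a median, the probability that $||\bar\sigma|-m^*|>t$ is at most twice this. Take $t=N^{-1/6}$ and note that $|\bar\sigma-m^*M|=||\bar\sigma|-m^*|$. \done

\pf{Proposition \ref{prop:reduce}}
Let $B_0=\max(2,J)$. For a marked node with field $h$, write
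\[
h(z)=h(0)+zg(z)=h(0)+g_1(z)^2-g_2(z)^2,\qquad g_1=\frac{g+z}2,\quad g_2=\frac{g-z}2 .
\]
The polynomials $g_1$ and $g_2$ have degree at most $D-1$. Let $\Lambda\ge p$ be a fixed power of $p$ that bounds, in both models, the number of marked nodes, the coefficients of all $h,g_1,g_2$, and their absolute values on $|z|\le p$. Put $N=3\lceil\Lambda^{24}\rceil$.

Summing out a leaf with field $t$ and coupling $J_0$ adds to its neighbor the field
\[
\Phi(t)=\frac12\log\frac{\cosh(t+J_0)}{\cosh(t-J_0)} .
\]
The function $\Phi$ is odd, each of its derivatives is bounded, $|\Phi|\le J_0$, $\Phi'(0)=1/4$ and $\Phi''(-1)>0$. Define $\varepsilon>0$ by $\Phi''(-1)\varepsilon^2=16/(m^*N)$.

\emph{Step 1: the new pair.} Replace each marked node by a copy of the block in Lemma \ref{lem:block}. Join the node $o$ to the old neighbor with the coupling $J'$ given by $\E_\mu[\sigma_oM]\tanh J'=1/4$. Then $\tanh J'\in[1/4,1/2]$, so $J'\in[J_0,B_0]$.

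Give each $v\in I\setminus\{o\}$ the field $h(0)/(m^*N)$, and join it to the root of its own complete binary tree on seven nodes. The joining edge and the tree edges have coupling $J_0$. The root has no field, and the other fields are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Field of the child & Fields of its two leaves\\ \hline
First child & $2\Phi(1)$ & $-1+t_1g_1(z)$ and $-1-t_1g_1(z)$\\
Second child & $-2\Phi(1)$ & $1+t_2g_2(z)$ and $1-t_2g_2(z)$\\ \hline
\end{tabular}
\end{center}
Here $t_1,t_2$ are uniform on $\{-\varepsilon,\varepsilon\}$, drawn independently for each tree and shared by the $n$ observations. Mark the leaves of the trees. All degrees are at most three and $\varepsilon\Lambda\to0$. So this is a pair of order $D-1$ with the stated bound on the marked fields.

It remains to bound its distance. We exhibit a randomized map that turns data from the old model into data within $o(1)$, in total variation, of the new model. The map will not depend on the model, on $u$ or on the fields, so the triangle inequality and data processing will complete the proof. Condition on $u$, the old fields and the covariates. We may assume $|\ip u{x^i}|\le p$ for all $i$, since this has probability $1-o(1)$.

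\emph{Step 2: ideal blocks.} Consider the ideal model that has no trees and no fields in the blocks, and has instead the term $h(z)M$ in its exponent for each block. If the old neighbor has spin $s$, then, since $M$ is odd,
\[
\E_\mu\big[\mathbb I(M=\tau)e^{J's\sigma_o}\big]=\tfrac12\cosh J'\,(1+s\tau/4)\ \propto\ e^{J_0s\tau}.
\]
Thus the unmarked old spins and the phases $M$ follow exactly the old model. Given these, the blocks are independent, with laws proportional to $\mu(\sigma)e^{J's\sigma_o}\mathbb I(M=\tau)$. These laws involve no fields, and their densities with respect to $\mu$ are at most $C$. The first part of our map draws the blocks from them.

\emph{Step 3: actual blocks.} Sum out one tree in the new model. By Taylor's theorem, the total fields at the two children become $\Phi''(-1)\varepsilon^2g_1^2$ and $-\Phi''(-1)\varepsilon^2g_2^2$, up to errors $O(\varepsilon^4\Lambda^4)$. Each of the next two levels multiplies a small field by $\Phi'(0)=1/4$, with an error of the same order. The total field at $v$ is therefore
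\[
\frac{h(0)+g_1(z)^2-g_2(z)^2}{m^*N}+O(\varepsilon^4\Lambda^4)=\frac{h(z)}{m^*N}+O\Big(\frac{\Lambda^4}{N^2}\Big).
\]
Its exact value does not depend on the signs of $t_1$ and $t_2$, since changing a sign only exchanges two leaves.

Consequently, for one observation, the spins outside the trees have density proportional to $e^{\mathcal R}$ with respect to the ideal model, where
\[
\mathcal R=\sum_{\rm blocks}\big\{h(z)(\bar\sigma/m^*-M)+O(\Lambda^4/N)\big\}.
\]
We always have $|\mathcal R|\le C\Lambda^2$. By Lemma \ref{lem:block} and Step 2, $|\mathcal R|\le C\Lambda^{-2}$ outside an event of ideal probability at most $C\Lambda e^{-c\Lambda^8}$. Hence $\E|e^{\mathcal R}-1|\le C\Lambda^{-2}$ under the ideal model. This expectation bounds the total variation distance between the two laws. For $n\le\Lambda$ observations the distance is at most $C/\Lambda$.

\emph{Step 4: the trees.} Condition also on the spins outside the trees in all $n$ observations. By Step 3, the signs of all the $t_1,t_2$ are still independent and uniform, and so different trees are independent. The second part of our map draws each tree, given $\sigma_v$, from its law at $t_1=t_2=0$. This law involves no unknown quantity.

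Let $\mathcal L(t_1,t_2)$ be the likelihood ratio of the $n$ observations of one tree with respect to this law. The first and second partial derivatives of $\log\mathcal L$ are bounded by $Cn\Lambda$ and $Cn\Lambda^2$, respectively. Since $n\le\Lambda$ and $\varepsilon\Lambda^2\to0$,
\[
\mathcal L(t_1,t_2)=1+\ip{\nabla\mathcal L(0)}{(t_1,t_2)}+O(\varepsilon^2\Lambda^4)
\]
uniformly in the spins. Averaging over the signs removes the linear term. The $\chi^2$ divergence for one tree, and hence its Kullback--Leibler divergence, is therefore at most $C\varepsilon^4\Lambda^8$. There are at most $N\Lambda$ trees, so the total divergence is at most $C\Lambda^9/N=o(1)$. Pinsker's inequality completes the proof. \done

\pf{Theorem \ref{thm:lower}}
Take $\psi$ from Proposition \ref{prop:match}; it does not depend on $p$. For $n\le p^{1-4/k}$, Proposition \ref{prop:hide} shows that the core has distance at most $C_kp^{-1/k}$. Apply Proposition \ref{prop:reduce} until the order is one. The number of steps does not depend on $p$, so the final pair has distance $o(1)$ and at most $p^\kappa$ nodes for some $\kappa$. Add isolated nodes with no field to reach $q$ nodes.

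Every realization of either model lies in $\Theta(p,q;3,B_0,a)$, since $a\le J_0$. The models share all couplings except $\theta_{12}(x)$, which is $0$ in one and $b(\ip ux)$ in the other. An estimator of the graph gives a test between them, and the two average error probabilities of any test sum to at least $1-o(1)$. \done

\section*{Appendix B: Proofs of Theorems \ref{thm:small} and \ref{thm:upper}}

Both proofs use the following standard fact. If an unbiased estimator has variance at most $\epsilon^2/4$, then the median of $C\log(1/\eta)$ independent copies is within $\epsilon$ of its mean with probability at least $1-\eta$, for $\eta\le1/2$.

\pf{Theorem \ref{thm:small}}
Here constants may depend on $\Delta$, $B$ and $a$. Let $e$ range over the at most $q^2$ nodes and pairs of nodes, and put $\sigma_e=\prod_{j\in e}\sigma_j$. Let $\mu_0$ be the vector with entries $\E\sigma_e$, let $\mu_1$ be the matrix with columns $\E[x\sigma_e]$, and put $\Gamma=\mu_1^T\mu_1$. We show that $(\mu_0,\Gamma)$ determines the graph in a stable way.

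Let $\theta,\theta'$ be in the class, with $\{j,l\}$ an edge of exactly one of them. Let $H$ be the difference of their exponents in \eqref{model}, and let $\theta_t=t\theta+(1-t)\theta'$. Differentiating $\E_{\theta_t}H$ in $t$ gives
\[
\ip{\theta-\theta'}{(\mu_0,\mu_1)-(\mu_0',\mu_1')}=\int_0^1\E\,\mathrm{Var}_{\theta_t}(H\mid x)\,dt .
\]
Put $W=\sum_{i\in\{j,l\}}\sum_m(|\theta_{im}(x)|+|\theta'_{im}(x)|)$. Given $x$ and the other spins, each value of $(\sigma_j,\sigma_l)$ has probability at least $e^{-2W}/4$ under $\theta_t$. The variance is therefore at least $e^{-2W}V^2$, where $V=\theta_{jl}(x)-\theta'_{jl}(x)$. By Cauchy--Schwarz, $\E[e^{-2W}V^2]\ge(\E|V|)^2/\E e^{2W}\ge c$.

Now $\|\theta-\theta'\|_2^2\le Cq$. Applying an orthogonal matrix $O$ to the covariate effects in $\theta'$ preserves the class, the graph and $\mu_0'$, and sends $\mu_1'$ to $O\mu_1'$. Hence
\[
\|\mu_0-\mu_0'\|_2^2+\min_O\|\mu_1-O\mu_1'\|_F^2\ge c/q .
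\]
Writing $\|\cdot\|_*$ for the trace norm, the minimum equals
\[
\mathrm{tr}\,\Gamma+\mathrm{tr}\,\Gamma'-2\|\Gamma^{1/2}\Gamma'^{1/2}\|_*\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_* .
\]
The last step is the inequality of Powers and St{\o}rmer (1970), valid for all positive semidefinite matrices. The trace norm is at most $q^3$ times the largest absolute entry. So some entry of $(\mu_0,\Gamma)$ differs between the two models by at least $\epsilon=c/q^4$.

From $n_0$ observations, estimate $\mu_0$ by sample means, and $\Gamma_{ee'}$ by the average of $\sigma_e^i\sigma_{e'}^{i'}\ip{x^i}{x^{i'}}$ over $i\ne i'$. These estimators are unbiased, with variance at most $C(1/n_0+p/n_0^2)$. Take $n_0\ge C(q^4\sqrt p+q^8)$ and use medians over $C\log(q/\eta)$ batches. With probability at least $1-\eta$, all entries are then estimated within $\epsilon/3$. On this event, every member of the class that fits the estimates within $\epsilon/3$ has the true graph. \done

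We turn to Theorem \ref{thm:upper}. From now on constants may depend on $\Delta,B,R,\delta$, and any further dependence is shown by a subscript. Fix a node $j$ with neighborhood $N_j$. For a set $A\not\ni j$ with $|A|\le2\Delta$, define
\[
\xi=\sigma_j\,(1,\sigma_A)\otimes\tilde x,\qquad L(w)=\E e^{-\ip w\xi},\qquad S(A)=\min_wL(w).
\]
For $v$ with blocks $v_l$ we have $|\ip v\xi|\le\sum_l|\ip{v_l}{\tilde x}|$. Since $\delta>1$, assumption {\bf C} gives
\begin{equation}\label{mgf}
\sup_{\|v\|\le r}\E e^{|\ip v\xi|}\le C_r\qquad\text{for every }r>0 .
\end{equation}

\begin{lemma}\label{lem:gap}
\emph{(Curvature and separation).} There are constants $r_0$ and $\lambda\in(0,1]$ such that $L(w)\le1$ implies $\|w\|\le r_0$, and $\nabla^2L\succeq\lambda I$ on $\|w\|\le r_0$. For $|A|\le\Delta$, we have $S(A)=S(N_j)$ if $A\supseteq N_j$, and $S(A)\ge S(N_j)+\lambda a^2/2$ otherwise.
\end{lemma}

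\pf{Lemma \ref{lem:gap}}
Let $\|v\|=1$, and put $V=\sum_l|\ip{v_l}{\tilde x}|$ and $W=\sum_{l\in A\cup\{j\}}\sum_m|\theta_{lm}(x)|$. The Paley--Zygmund inequality for the largest block of $v$, together with Markov's inequality for $W$, gives $P(V\ge c,\ W\le C)\ge c$. Given $x$, each configuration on $A\cup\{j\}$ has probability at least $2^{-2\Delta-1}e^{-2W}$, and one of them makes $\ip v\xi=V$. Hence $P(\ip v\xi\ge c_0)\ge c_0$ for some $c_0>0$.

It follows that $L(w)\ge c_0e^{c_0\|w\|}$, which gives $r_0$. By Cauchy--Schwarz and \eqref{mgf}, $v^T\nabla^2L(w)v\ge(\E|\ip v\xi|)^2/\E e^{\ip w\xi}\ge\lambda$ on $\|w\|\le r_0$.

If $A\supseteq N_j$, let $w^*=(\theta_{jj},(\theta_{jl})_{l\in A})$. Then $\E[\sigma_je^{-\ip{w^*}\xi}\mid x,\sigma_{\backslash j}]=0$. So $w^*$ minimizes $L$, and $L(w^*)$ does not depend on $A$. Otherwise, extend the minimizer for $A$ by zeros to $A\cup N_j$. It is at distance at least $a$ from $w^*$, and both vectors lie in the ball of radius $r_0$. Strong convexity gives the gap. \done

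For a tree $T$, let $h_T=\prod_{\{v,v'\}\in T}\ip{\xi_v}{\xi_{v'}}$, where the $\xi_v$ are independent copies of $\xi$ indexed by the vertices. Put $m(T)=\E h_T$.

\begin{lemma}\label{lem:approx}
\emph{(Approximation by trees).} For each $K\ge1$ there are numbers $c_T$, indexed by trees with at most $K+1$ vertices and depending only on $K,\Delta,B,R,\delta$, such that $|S(A)-\sum_Tc_Tm(T)|\le Ce^{-cK}$.
\end{lemma}

\pf{Lemma \ref{lem:approx}}
For $s\in[0,1]$, let $w(s)$ minimize $(1-s)\|w\|^2/2+sL(w)$. It is the unique real zero of $F(s,w)=(1-s)w+s\nabla L(w)$. Comparison with $w=0$ gives $L(w(s))\le1$, so $\|w(s)\|\le r_0$. Extend $L$ to complex $w$ using the bilinear product. By \eqref{mgf} and H\"older's inequality, $L$ and its first three derivatives have operator norms at most $C$ on the complex ball of radius $r_0+1$.

Fix $s_0\in[0,1]$, and put $w_0=w(s_0)$ and $H=\partial_wF(s_0,w_0)\succeq\lambda I$. Near $(s_0,w_0)$, the map $w\mapsto w-H^{-1}F(s,w)$ has derivative of norm at most $C(|s-s_0|+\|w-w_0\|)$, and it moves $w_0$ by at most $C|s-s_0|$. So there are constants $r_1\le1$ and $\rho>0$ such that it is a $1/2$-contraction of the ball $\|w-w_0\|\le r_1$ into itself for all complex $|s-s_0|<\rho$. Its fixed point is holomorphic in $s$, and for $s\in[0,1]$ it is real and so equals $w(s)$. By the identity theorem these local extensions agree. Thus $G(s)=L(w(s))$ is holomorphic and bounded by $C$ on the $\rho$-neighborhood $\Omega$ of $[0,1]$, and $G(1)=S(A)$.

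Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it has real coefficients, and $\zeta_1=\varphi^{-1}(1)\in(0,1)$ depends only on $\rho$. By Cauchy's estimates, the Taylor polynomial of $G\circ\varphi$ of degree $K$, evaluated at $\zeta_1$, is within $C\zeta_1^K$ of $S(A)$. This value is a fixed linear combination of the Taylor coefficients of $G$ of order at most $K$ in the variable $t=s/(1-s)$.

It remains to identify these coefficients. Near $t=0$ we have $w=t\,\E[\xi e^{-\ip w\xi}]$. Expand the exponential and use induction on $m$. The coefficient of $t^m$ in $w$ is then a universal linear combination of the vectors $\E[\xi_{\rm root}h_T]$ over rooted trees with $m$ vertices, because a product of factors $\ip w\xi$ joins the corresponding trees to a new root. In the same way, the coefficient of $t^m$ in $\E e^{-\ip w\xi}$ is a universal combination of the $m(T)$ over trees with $m+1$ vertices. \done

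\begin{lemma}\label{lem:var}
\emph{(Variance of a tree statistic).} Let $T$ have at most $K+1$ vertices, and let $n_0\ge2K+2$. Let $\hat m(T)$ be the average of $h_T$ over all assignments of distinct observations, out of $n_0$, to the vertices. Then $\mathrm{Var}\,\hat m(T)\le C_K\sum_{s=1}^{K+1}p^{s-1}/n_0^s$.
\end{lemma}

\pf{Lemma \ref{lem:var}}
The fraction of pairs of assignments that share exactly $s$ observations is at most $C_Kn_0^{-s}$. By Cauchy--Schwarz, it therefore suffices to show that $\E(\E[h_T\mid\xi_U])^2\le C_Kp^{|U|-1}$ for every non-empty set $U$ of vertices.

Root $T$ at a vertex of $U$. For a non-root vertex $v$, let $V_v$ be the conditional expectation, given $\xi_U$, of $\xi_v$ times the product over the edges below $v$. The vectors $V_{v'}$ at the children $v'$ of $v$ are independent of each other and of $\xi_v$. If $v\notin U$, then \eqref{mgf} and H\"older's inequality give $\|V_v\|\le C_K\prod_{v'}\|V_{v'}\|$. If $v\in U$, then $V_v=\xi_v\prod_{v'}\ip{\xi_v}{V_{v'}}$. Since $\E\|\xi\|^4\le Cp^2$, in this case $\E\|V_v\|^2\le C_Kp\prod_{v'}\E\|V_{v'}\|^2$. At the root the leading factor $\xi_v$ is absent, and so is the factor $p$. Hence each vertex of $U$ other than the root contributes one factor $p$. \done

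\pf{Theorem \ref{thm:upper}}
Choose $K\le C\log(2/a)$ so that the error in Lemma \ref{lem:approx} is at most $\lambda a^2/20$. Take batches of size $n_0\ge C_ap^{K/(K+1)}$, with $C_a\ge1$. Each term $p^{s-1}/n_0^s$ in Lemma \ref{lem:var} is then at most $1/C_a$. For large $C_a$, the variance of $\sum_Tc_T\hat m(T)$ is therefore at most $(\lambda a^2/20)^2/4$.

Let $\hat S(A)$ be the median of this statistic over $C\log(q/\eta)$ batches. With probability at least $1-\eta$, we have $|\hat S(A)-S(A)|\le\lambda a^2/10$ for all $j$ and all $|A|\le\Delta$. On this event, Lemma \ref{lem:gap} shows that the sets with $\hat S(A)\le\min_{|A'|\le\Delta}\hat S(A')+\lambda a^2/4$ are exactly those containing $N_j$. Their intersection is $N_j$, so the graph is recovered. \done

\end{document}
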